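\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Mr}{\mathcal{M}_{r}}
\newcommand{\Fl}{F_{\lambda}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
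\newcommand{\Z}{\mathbf{Z}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}

\title{Local Minima of Reduced Rank Regression via a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced Rank Regression (RRR) fits a linear multi-response model under a rank constraint. Although the constraint is not convex, the RRR solution is the only local minimum on the manifold of fixed rank matrices, and every other stationary point has a direction of negative curvature. This is the main theorem in Greenberg and Avron's analysis of Higher Order Reduced Rank Regression. Existing proofs locate a stationary point within a spectral decomposition of the data. This paper gives a proof by one identity: for any stationary point $\W$ and any feasible matrix $\W'$, there is an explicit parabola on the manifold along which the cost $F$ equals $F(\W)+t^{2}(F(\W')-F(\W))+O(t^{3})$. The proof uses the polar decomposition of one $r\times r$ matrix and a few matrix multiplications. It covers all ranks and ridge parameters at once, and the identity needs no assumption on the data.
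\end{abstract}

\section{Introduction}

When several responses are predicted from the same features, a standard way to share information between them is to bound the rank of the coefficient matrix. With the least squares loss, this is \emph{Reduced Rank Regression} (RRR) \cite{anderson,izenman}. The problem has a closed-form solution, but its extensions usually do not, and they are solved by local search. One such extension is Higher Order Reduced Rank Regression (HORRR), in which Greenberg and Avron \cite{GA} replace the linear model by polynomials of degree $d$ and apply Riemannian optimization.

Local search is reliable only if it cannot be trapped at a wrong point. The main theoretical result of \cite{GA} is that there are no such traps for $d=1$: the RRR solution, assumed to be unique, is the only strict local minimum on the manifold of rank $r$ matrices, and the Riemannian Hessian has a negative eigenvalue at all other stationary points \cite[Section 5.1, Theorems 11 and 14]{GA}. Their proof describes the stationary points for $r=1$ by a matrix pencil, orthogonalizes and rescales the data, and evaluates a formula for the Hessian. It then splits stationary points of rank $r$ into stationary points of rank one, and finally reduces the ridge problem to the unregularized one.

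In this paper we prove the theorem without finding out anything about the spectrum of the data or of the stationary point. Let $\Fl$ be the cost, let $\W$ be a stationary point, and let $\W'$ be any matrix of rank at most $r$. We write down a curve $\W(t)$ on the manifold, with $\W(0)=\W$, such that
\[
\Fl(\W(t))=\Fl(\W)+t^{2}\bigl(\Fl(\W')-\Fl(\W)\bigr)+O(t^{3}).
\]
Hence a better point anywhere gives negative curvature at $\W$, which is the theorem. The whole argument is in Section~\ref{sec:matrix}. It also applies to rank deficient features and to repeated singular values, and it yields an explicit bound on the negative eigenvalue.

\subsection{Related Work}

\paragraph{Enumeration of Stationary Points.}
The absence of spurious local minima is a classical fact, and our contribution is only the proof. Baldi and Hornik \cite{BH} established it for linear networks with one hidden layer, and Helmke and Shayman \cite{HS} for the distance function on fixed rank matrices. Trager, Kohn and Bruna \cite{TKB} reduce regression to the latter problem and compute the index of each stationary point. Lejay, Lenotre and Toubra \cite{LLT} avoid Hessians by passing to a trace maximization over orthogonal projectors and using rotations. Like \cite{GA}, these works first describe the stationary points through eigenvectors or singular vectors of a data matrix.

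\paragraph{Comparison of Singular Values.}
The shortest earlier proof that we know comes from Ha, Liu and Barber \cite{HLB}. Josz and Ouyang \cite{JO} give a compact version for matrix factorization, and related estimates appear in \cite{UV}. Applied to RRR, that proof has four steps.
\begin{enumerate}
\item Whiten the features, turning regression into low-rank approximation of a matrix $\A$.
\item Test the Hessian on a direction built from the top singular vectors of $\A-\W$ and the $r$th singular vectors of $\W$, obtaining $\|\A-\W\|_{2}\le\sigma_{r}(\W)$.
\item Merge the singular value decompositions (SVDs) of $\W$ and $\A-\W$ into an SVD of $\A$, and recognize $\W$ as its truncation.
\item Conclude from the Eckart--Young Theorem \cite{EY}, or from the existence of a global minimum.
\end{enumerate}
Our proof also tests one direction. The difference is that the value obtained is already the gap in cost, so steps 1, 3 and 4 disappear, and no singular values are compared. The only factorization theorem we use is the polar decomposition, applied once to align two bases. We note that \cite{HLB,JO} also treat the factored parameterization, and \cite{HLB} treats general losses; we consider neither.

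\paragraph{Aligned Factors.}
Building a direction of negative curvature from a global solution, after aligning its factors with the current ones, is an idea from low-rank matrix recovery \cite{BNS,GJZ}. There the direction is the difference of the aligned factors, and the Hessian is estimated by inequalities. The alignment is the orthogonal Procrustes solution \cite{schonemann}, and the isometry behind our construction is the direct rotation between two subspaces \cite{DK}. We align orthonormal bases and then reflect one of them, which produces an equality. We are not aware of an earlier appearance of this equality.

\section{Preliminaries}

\subsection{Notations and Basic Definitions}

Vectors and matrices are set in bold, and $\langle\A,\B\rangle=\Tr(\A^{\T}\B)$ is the inner product that defines the Frobenius norm $\|\cdot\|_{F}$. Every real square matrix has a \emph{polar decomposition} $\K\Q$, with $\K$ symmetric positive semi-definite and $\Q$ orthogonal. The matrix need not be invertible.

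\subsection{Reduced Rank Regression}

Fix features $\X\in\R^{m\times n}$, responses $\Y\in\R^{k\times n}$, a ridge parameter $\lambda\ge0$ and a rank $1\le r\le\min(k,m)$. An \emph{RRR solution} is a minimizer of
\[
\Fl(\W)\coloneqq\tfrac12\left(\|\W\X-\Y\|_{F}^{2}+\lambda\|\W\|_{F}^{2}\right)
\]
over all $\W\in\R^{k\times m}$ with $\rank(\W)\le r$. Put $\mS\coloneqq\X\X^{\T}+\lambda\I_{m}$, and let $\mG\coloneqq\W\mS-\Y\X^{\T}$ be the Euclidean gradient at $\W$. Expanding the squares gives, for every $\D\in\R^{k\times m}$,
\begin{equation}
\Fl(\W+\D)-\Fl(\W)=\langle\mG,\D\rangle+\tfrac12\Tr(\D^{\T}\D\,\mS).\label{eq:expand}
\end{equation}

In the setting of \cite[Section 5.1]{GA}, the RRR solution is unique and is a point of the manifold, i.e., its rank is exactly $r$. Appendix~\ref{app:closed} recalls how this follows from a condition on singular values, and derives the closed form. Our proof does not use the closed form.

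\subsection{Manifold of Fixed Rank Matrices}

Let $\Mr$ be the manifold of $k\times m$ matrices of rank $r$, with the metric induced by $\langle\cdot,\cdot\rangle$. It is denoted $\mathcal{M}_{[k,r,1]}$ in \cite{GA}. Write $\W\in\Mr$ as $\W=\mU\B$, where $\mU\in\R^{k\times r}$ has orthonormal columns and $\B\in\R^{r\times m}$ has rank $r$. For any $\E\in\R^{k\times r}$ and $\mC\in\R^{r\times m}$, the parabola
\begin{equation}
\W(t)\coloneqq(\mU+t\E)(\B+t\mC)=\W+t\Z+t^{2}\E\mC,\qquad\Z\coloneqq\E\B+\mU\mC,\label{eq:curve}
\end{equation}
lies in $\Mr$ for small $|t|$, because both factors keep rank $r$. The velocities $\Z$ of these curves form the tangent space $T_{\W}\Mr$ \cite[Section 7.5]{boumal}.

The point $\W$ is \emph{stationary} if $\mG$ is orthogonal to $T_{\W}\Mr$. Every local minimum is stationary. At a stationary point, the Riemannian Hessian satisfies
\begin{equation}
\langle\Z,\Hess\Fl(\W)[\Z]\rangle=\frac{d^{2}}{dt^{2}}\Fl(\W(t))\Big|_{t=0}\label{eq:hess}
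\end{equation}
for every smooth curve in $\Mr$ that passes through $\W$ at $t=0$ with velocity $\Z$ \cite[Section 5.9]{boumal}. This holds on any Riemannian manifold, and it may be taken as the definition of the Hessian here.

\section{Stationary Points}

\subsection{Reduced Rank Regression: All Ranks and Ridge Parameters}\label{sec:matrix}

By Eq.~(\ref{eq:expand}), the change in cost caused by a step $\D$ depends only on $\langle\mG,\D\rangle$ and $\D^{\T}\D$. For $\D=\W'-\W$, we choose the parabola (\ref{eq:curve}) so that its quadratic term reproduces the first quantity and its linear term reproduces the second.

\begin{lem}\label{lem:identity}
Let $\W\in\Mr$ be a stationary point of $\Fl$, and let $\W'\in\R^{k\times m}$ have rank at most $r$. Then there is a curve of the form (\ref{eq:curve}) such that
\begin{equation}
\Fl(\W(t))=\Fl(\W)+t^{2}\bigl(\Fl(\W')-\Fl(\W)\bigr)+O(t^{3}).\label{eq:identity}
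\end{equation}
\end{lem}

\begin{proof}
Write $\W'=\V\mC$, where the columns of $\V\in\R^{k\times r}$ are an orthonormal basis of a subspace containing the columns of $\W'$. We may assume that $\K\coloneqq\mU^{\T}\V$ is symmetric: if $\Q$ is the orthogonal polar factor of $\mU^{\T}\V$, replace $(\V,\mC)$ by $(\V\Q^{\T},\Q\mC)$. In Eq.~(\ref{eq:curve}), use this $\mC$ and the reflected basis
\[
\E\coloneqq(\I_{k}-2\mU\mU^{\T})\V=\V-2\mU\K,
\]
for which $\E^{\T}\E=\I_{r}$ and $\mU^{\T}\E=-\K$. Let $\D\coloneqq\W'-\W=\V\mC-\mU\B$. Since $\K=\K^{\T}$,
\begin{equation}
\Z^{\T}\Z=\B^{\T}\B-\B^{\T}\K\mC-\mC^{\T}\K\B+\mC^{\T}\mC=\D^{\T}\D.\label{eq:gram}
\end{equation}
Both $\Z$ and $\E\mC-\D=\mU(\B-2\K\mC)$ are tangent vectors, so $\langle\mG,\Z\rangle=0$ and $\langle\mG,\E\mC\rangle=\langle\mG,\D\rangle$. Applying Eq.~(\ref{eq:expand}) to the step $t\Z+t^{2}\E\mC$ therefore gives
\[
\Fl(\W(t))-\Fl(\W)=t^{2}\Bigl(\langle\mG,\D\rangle+\tfrac12\Tr(\D^{\T}\D\,\mS)\Bigr)+O(t^{3}).
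\]
By Eq.~(\ref{eq:expand}) again, the coefficient of $t^{2}$ is $\Fl(\W')-\Fl(\W)$.
\end{proof}

\begin{thm}\label{thm:main}
Let $\X$, $\Y$, $\lambda\ge0$ and $1\le r\le\min(k,m)$ be arbitrary. If a stationary point of $\Fl$ on $\Mr$ is not an RRR solution, then it is not a local minimum, and the Riemannian Hessian there has a negative eigenvalue. In particular, if the RRR solution is unique and lies in $\Mr$, then it is a strict local minimum, and there is no other local minimum.
\end{thm}

\begin{proof}
If the stationary point $\W$ is not an RRR solution, some $\W'$ of rank at most $r$ has $\Fl(\W')<\Fl(\W)$. By Lemma~\ref{lem:identity}, $\Fl(\W(t))<\Fl(\W)$ for all small $t\ne0$, and by Eq.~(\ref{eq:hess}), $\langle\Z,\Hess\Fl(\W)[\Z]\rangle<0$. The last statement follows because local minima are stationary, and a unique global minimum is strict.
\end{proof}

This proves Theorems 11 and 14 of \cite{GA}, the negative curvature statements in their proofs, and their extension to $\lambda>0$. The rest of the paper consists of complements.

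\begin{rem}
Eqs.~(\ref{eq:hess}), (\ref{eq:identity}) and (\ref{eq:gram}) give
\begin{equation}
\langle\Z,\Hess\Fl(\W)[\Z]\rangle=2\bigl(\Fl(\W')-\Fl(\W)\bigr),\qquad\|\Z\|_{F}=\|\W'-\W\|_{F}.\label{eq:exact}
\end{equation}
So if $\W^{\star}$ is an RRR solution, the smallest eigenvalue of the Hessian at a stationary point $\W\ne\W^{\star}$ is at most $-2\bigl(\Fl(\W)-\Fl(\W^{\star})\bigr)/\|\W-\W^{\star}\|_{F}^{2}$.
\end{rem}

\begin{rem}
Eq.~(\ref{eq:gram}) has a geometric meaning. The matrices $[\V\;\;\mU]$ and $[\mU\;\;{-\E}]$ have the same Gram matrix, so some orthogonal map of $\R^{k}$ sends $\V$ to $\mU$ and $\mU$ to $-\E$. On the span of the two bases, this is a direct rotation in the sense of \cite{DK}. It turns the chord $\W'-\W$ into the tangent vector $\Z$.
\end{rem}

\subsection{Strict and Non-Strict Minima}

Greenberg and Avron remark, for $r=1$, that a repeated top singular value makes the minima non-strict and their Hessians singular \cite[Remark 12]{GA}. Running our construction backwards gives the corresponding statement for every rank. It also shows that the Hessian at a unique solution is positive definite.

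\begin{prop}\label{prop:strict}
For $\W\in\Mr$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\W$ is the unique RRR solution.
\item[(b)] $\W$ is a strict local minimum of $\Fl$ on $\Mr$.
\item[(c)] $\W$ is stationary and $\Hess\Fl(\W)$ is positive definite.
\end{enumerate}
\end{prop}

\begin{proof}
Clearly (a) implies (b), and (c) implies (a) by Eq.~(\ref{eq:exact}). Assume (b), so that $\W$ is stationary, and let $\Z\ne0$ be a tangent vector. In the expression for $\Z$ in Eq.~(\ref{eq:curve}), move the component of the first summand along $\mU$ into the second summand. This gives $\Z=\N\B+\mU\mC_{0}$ with $\mU^{\T}\N=0$. After scaling $\Z$ down, $\|\N\|_{2}\le1$, and we can define
\[
\K\coloneqq(\I_{r}-\N^{\T}\N)^{1/2},\qquad\V\coloneqq\N+\mU\K,\qquad\mC\coloneqq\mC_{0}+\K\B.
\]
Then $\V^{\T}\V=\I_{r}$, the matrix $\mU^{\T}\V=\K$ is symmetric, and $(\V-2\mU\K)\B+\mU\mC=\Z$. By the proof of Lemma~\ref{lem:identity}, Eq.~(\ref{eq:exact}) holds for this $\Z$ and $\W'\coloneqq\V\mC$. If $\Z$ was scaled to be small enough, then $\W'\ne\W$ is so close to $\W$ that it has rank $r$ and, by (b), a larger cost. Hence $\langle\Z,\Hess\Fl(\W)[\Z]\rangle>0$.
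\end{proof}

\subsection{Higher Order}

The one remaining theorem of \cite{GA} (Theorem 19) is a first order statement about the case $d=2$, $r=1$, $\lambda=0$. We include it for completeness. The proof below is a condensed form of their calculation, and is independent of Lemma~\ref{lem:identity}.

Let $\x_{i}$ and $\y_{i}$ be the columns of $\X$ and $\Y$, and let $\circ$ denote the outer product. The model is now a nonzero rank one tensor $\vc\circ\vu\circ\vv$, with cost $\frac12\sum_{i}\|(\vu^{\T}\x_{i})(\vv^{\T}\x_{i})\vc-\y_{i}\|_{2}^{2}$. Variations of the three factors span the tangent space, so the tensor is stationary exactly when the three partial gradients vanish. Define
\[
\mathcal{Z}_{\X\X}\coloneqq\sum_{i}\x_{i}\circ\x_{i}\circ\x_{i}\circ\x_{i},\qquad
\mathcal{Z}_{\X\Y}\coloneqq\sum_{i,j}(\y_{i}^{\T}\y_{j})\,\x_{i}\circ\x_{i}\circ\x_{j}\circ\x_{j},
\]
and write $\mathcal{Z}\vu$ for the contraction of $\mathcal{Z}$ with $\vu$ in its last three modes. A real number $\gamma$ and a unit vector $\vu$ form a \emph{B-eigenpair} if $\mathcal{Z}_{\X\X}\vu=\gamma\mathcal{Z}_{\X\Y}\vu$. As in the proof in \cite{GA}, we take $\X$ to have full row rank.

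\begin{thm}[\cite{GA}]
Let $\vu$ be a unit vector. There is a $\vc\ne0$ such that $\vc\circ\vu\circ\vu$ is stationary if and only if $(\gamma,\vu)$ is a B-eigenpair for some $\gamma$.
\end{thm}

\begin{proof}
Let $\D\coloneqq\diag(\X^{\T}\vu)$ and $\vb\coloneqq\D\X^{\T}\vu$, so that $b_{i}=(\vu^{\T}\x_{i})^{2}$ and $\vb\ne0$. Then $\mathcal{Z}_{\X\X}\vu=\X\D\vb$ and $\mathcal{Z}_{\X\Y}\vu=\X\D\Y^{\T}\Y\vb$. The residual is $\mathbf{R}=\vc\vb^{\T}-\Y$. The partial gradient in the first factor is $\mathbf{R}\vb$, and in each of the other two it is $\X\D\mathbf{R}^{\T}\vc$. Thus stationarity is equivalent to
\[
\vc=\Y\vb/\|\vb\|_{2}^{2}\qquad\text{and}\qquad\|\Y\vb\|_{2}^{2}\,\mathcal{Z}_{\X\X}\vu=\|\vb\|_{2}^{2}\,\mathcal{Z}_{\X\Y}\vu.
\]
If these hold with $\vc\ne0$, then $\Y\vb\ne0$ and we have a B-eigenpair. Conversely, multiplying $\mathcal{Z}_{\X\X}\vu=\gamma\mathcal{Z}_{\X\Y}\vu$ by $\vu^{\T}$ gives $\|\vb\|_{2}^{2}=\gamma\|\Y\vb\|_{2}^{2}$. So the second equation holds, and the first defines a nonzero $\vc$.
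\end{proof}

\section{Conclusions}

At a stationary point of RRR, the gap in cost to any feasible matrix is half the value of the Hessian form on an explicit tangent vector. This identity shows directly that a unique RRR solution of rank $r$ is the only local minimum on the manifold, and that all other stationary points have negative curvature. The argument relies on the quadratic part of the cost being invariant under rotations of the response space. For HORRR with $d>1$, the rank constraints act on the feature modes, where the cost generally has no such invariance. Our argument therefore does not classify the local minima in that case.

\appendix

\section{Uniqueness and the Closed Form of the RRR Solution}\label{app:closed}

This appendix matches the hypothesis in the last sentence of Theorem~\ref{thm:main} with its spectral form in \cite{GA}. The facts are classical \cite{EY,DT,MZ} and are taken as known there. We recall the usual argument, which follows Fan \cite{fan}.

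Let $\hat{\X}\coloneqq[\X\;\;\sqrt{\lambda}\I_{m}]$, $\hat{\Y}\coloneqq[\Y\;\;\mathbf{0}_{k\times m}]$ and $\A\coloneqq\hat{\Y}\hat{\X}^{+}\hat{\X}$, where $\hat{\X}^{+}$ is the pseudo-inverse. Let $\mathbf{a}_{1},\dots,\mathbf{a}_{k}$ be orthonormal eigenvectors of $\A\A^{\T}$, with eigenvalues $\sigma_{1}^{2}\ge\dots\ge\sigma_{k}^{2}$, and put $\sigma_{k+1}\coloneqq0$. Greenberg and Avron assume that $\lambda>0$ or that $\X$ has full row rank, so $\hat{\X}$ has full row rank. They also assume that the singular values of $\A$ are distinct, so $\sigma_{r}>\sigma_{r+1}$ unless $\sigma_{r}=0$.

Suppose that $\sigma_{r}>\sigma_{r+1}$. Given $\W$ of rank at most $r$, let $\mathbf{P}$ be an orthogonal projector of rank $r$ with $\mathbf{P}\W=\W$. The numbers $p_{i}\coloneqq\|\mathbf{P}\mathbf{a}_{i}\|_{2}^{2}$ lie in $[0,1]$ and sum to $r$. By the Pythagorean theorem,
\[
2\Fl(\W)-\|\A-\hat{\Y}\|_{F}^{2}=\|\W\hat{\X}-\mathbf{P}\A\|_{F}^{2}+\sum_{i=1}^{k}\sigma_{i}^{2}(1-p_{i})\ \ge\ \sum_{i>r}\sigma_{i}^{2}.
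\]
Equality holds exactly when $p_{1}=\dots=p_{r}=1$ and $\W\hat{\X}=\mathbf{P}\A$, that is, when $\W\hat{\X}$ is the truncated SVD $[\A]_{r}$. The rows of $[\A]_{r}$ lie in the row space of $\hat{\X}$, which has full row rank. So the RRR solution is unique, equals $[\A]_{r}\hat{\X}^{+}$, and has rank $r$.

If instead $\sigma_{r}=0$, the unique RRR solution is the unconstrained minimizer $\A\hat{\X}^{+}$, whose rank is less than $r$. It is then not a point of $\Mr$, so the statement in \cite{GA} implicitly excludes this case. Theorem~\ref{thm:main} still applies, and shows that $\Fl$ has no local minimum on $\Mr$.

\end{document}
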